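# The Guaranteed Domain of the Implicit Function Theorem under Second-Order Bounds: A Duality Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jindal, Chatterjee and Banavar estimate the domain of an implicit function from the first derivatives at one point and three bounds on the second derivatives. We ask how much such data can guarantee in finite dimensions. For arbitrary norms, we give a necessary and sufficient condition for every map with the given data to have a zero in a prescribed ball at a prescribed parameter. We then describe an open set, containing the earlier domain, on which every such map has a nondegenerate implicit function. For the class of maps with Lipschitz Jacobian, no larger connected domain is possible when the equations are measured in the maximum norm. The same holds for Euclidean norms when the least singular value of the Jacobian is repeated. The strict solvability condition alone yields local uniqueness and smoothness once one second-order bound is multiplied by $3/2$. For Euclidean unknowns the factor is $2/\sqrt3$, which is optimal. As applications, we identify the values common to all maps with given inverse function data on a sufficiently large ball, and we compute the exact robustness margin of a benchmark quadratic system.

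## 1 Introduction

The Implicit Function Theorem (ImFT) and the Inverse Function Theorem (IFT) say that a nondegenerate solution survives small changes of a parameter. In robustness analysis, power flow and bifurcation theory, one must know how small those changes have to be.

Explicit domains were obtained from first-order bounds by Holtzman [2] and Papi [3]; see Arutyunov and Zhukovskiy [4] for semilocal theorems in Banach spaces. Jindal et al. [1] use the mapping degree to obtain a domain from second-order bounds. Gupta et al. [5] recently computed the largest radius that this theorem allows.

Kantorovich's theorem [6] does better by using the norm of the Newton step in place of a product of norms. Its relation to topological existence tests is studied by Alefeld et al. [7]. Parametric tests that map a ball, a box or a polytope into itself are due to Dvijotham et al. [8], Ponleitner and Schichl [9], and Lee et al. [10]. These tests are sufficient conditions. Scalar examples show that Kantorovich's constant cannot be increased in general, but they do not identify the best domain for a *given* Jacobian matrix.

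In this article we fix the Jacobian and the second-order bounds of [1], and study the domain that is valid for all maps with these data. We test the equation against each linear functional separately, and we require invertibility of the Jacobian only at zeros.

### 1.1 Contributions

(i) Theorem 3.2 characterizes guaranteed solvability for all norms. No test based on the same data can certify another parameter.

(ii) Theorem 3.4 contains the main theorem of [1] and gives a domain $\mathcal D$ for a nondegenerate implicit function. Among connected domains valid for the Lipschitz class (3.1), the component of $\mathcal D$ containing the origin is the largest in two cases: the maximum norm on the equations, and Euclidean norms with a repeated least singular value.

(iii) For all norms, when the bounds hold on sufficiently large balls, Corollary 3.9 locates the optimal radius within a factor $3/2$. For Euclidean unknowns the factor is $2/\sqrt3$, and it is sharp. The radius of [1] can be smaller than the optimum by an arbitrarily large factor.

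(iv) Corollary 3.10 treats the IFT on a sufficiently large ball. The exact solvability region exceeds Kantorovich's by a factor of at most $4$, and this factor is attained.

(v) Proposition 4.1 gives an exact solvability test for componentwise Hessian bounds. For the quadratic example of [1], it yields the true margin $2.0442\ldots$, where [1] obtains $1.5781$.

Several ingredients are borrowed. The selection argument of Section 2 is that of Fan and Browder; see [11]. The two-point inequality in Lemma 3.6(a) is the interpolation condition of Wells [12] and Le Gruyer [13]. The sign patterns in Section 4 follow Rohn's treatment of interval linear equations [15].

### 1.2 Notations

Parameters, unknowns and values lie in $X=\mathbb R^n$, $Y=\mathbb R^m$ and $Z=\mathbb R^m$. Each space carries its own norm. Functionals and linear or bilinear maps carry the induced norms. Open balls about the origin are written $\mathbb B_X(r)$ and $\mathbb B_Y(r)$. The unit sphere of $Z^*$ is $S$, the adjoint of $A$ is $A^*$, and $a_+=\max\{a,0\}$. We put
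$$\kappa_Y=2/\sqrt3\ \text{ if $Y$ is Euclidean},\qquad \kappa_Y=3/2\ \text{ otherwise}.$$

## 2 Topological Preliminaries

We need one tool for finding zeros and one for counting them.

**Lemma 2.1.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex. Let $F:C\to Z$ and $\phi:S\times C\to\mathbb R$ be continuous, with $\phi(u,\cdot)$ concave and $\langle u,F(y)\rangle\ge\phi(u,y)$. If $\max_C\phi(u,\cdot)\ge0$ for every $u\in S$, then $F$ has a zero.*

*Proof.* Suppose it has none. Identify $Z^*$ with $\mathbb R^m$ by the dot product, and let $\nu(y)\in S$ be the positive multiple of $F(y)$. Then $\varepsilon=\min_C\langle\nu,F\rangle>0$.

Finitely many open sets $\{u:\phi(u,y_j)>-\varepsilon\}$ cover $S$. Take a subordinate partition of unity $(\chi_j)$ and put $\gamma(u)=\sum_j\chi_j(u)y_j$. Concavity gives $\langle u,F(\gamma(u))\rangle>-\varepsilon$. By Brouwer's theorem, $y=\gamma(-\nu(y))$ for some $y\in C$. At this point $\langle\nu(y),F(y)\rangle<\varepsilon$, a contradiction. ∎

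**Lemma 2.2.** *Let $O\subset Y$ be bounded and open, and let $H$ be a $Z$-valued $C^1$ map near $[0,1]\times\overline O$. Suppose that $H$ has no zero on $[0,1]\times\partial O$, and that $D_yH$ is invertible at every zero in $[0,1]\times O$. Then the number of zeros of $H(\theta,\cdot)$ in $O$ does not depend on $\theta$.*

*Proof.* For each $\theta$ the zeros form a compact discrete set. The classical ImFT continues each of them uniquely to nearby $\theta$, and compactness excludes other zeros there. So their number is locally constant. ∎

## 3 Estimates for the ImFT and IFT

We place the base point at the origin. The data are an invertible linear map $A:Y\to Z$, a linear map $B:X\to Z$, constants $K_{xx},K_{xy},K_{yy}\ge0$, and radii $R_x,R_y>0$. We fix $0<r<R_y$. Put $M=\|A^{-1}\|$, $L=\|B\|$ and, for $\kappa\ge1$,
$$\omega_\kappa(s,t)=\tfrac12K_{xx}s^2+K_{xy}st+\tfrac\kappa2K_{yy}t^2,\qquad \omega=\omega_1 .$$

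Let $\mathcal F$ be the convex class of $C^1$ maps $f:\mathbb B_X(R_x)\times\mathbb B_Y(R_y)\to Z$ satisfying
$$\begin{gathered}\|f(x,0)-Bx\|\le\tfrac12K_{xx}\|x\|^2,\qquad \|D_yf(x,0)-A\|\le K_{xy}\|x\|,\\ \|D_yf(x,y)-D_yf(x,y')\|\le K_{yy}\|y-y'\|.\end{gathered}\tag{3.1}$$
It contains the class $\mathcal F_2$ considered in [1]. This consists of the $C^2$ maps with $f(0,0)=0$, $D_xf(0,0)=B$ and $D_yf(0,0)=A$ whose second partial derivatives are bounded by $K_{xx},K_{xy},K_{yy}$. Integrating (3.1) gives
$$\|f(x,y)-Bx-Ay\|\le\omega(\|x\|,\|y\|)\qquad(f\in\mathcal F).\tag{3.2}$$

The result to be improved reads as follows.

**Theorem 3.1** ([1, Theorem 3.3]). *Let $f\in\mathcal F_2$ and $0<r_x<R_x$. Suppose that*
$$\omega(r_x,r)<r/M-Lr_x,\qquad K_{xy}r_x+K_{yy}r<1/M.\tag{3.3}$$
*Then for $x\in\mathbb B_X(r_x)$ the map $f(x,\cdot)$ has exactly one zero in $\mathbb B_Y(r)$, and this zero is a $C^2$ function of $x$.*

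From now on $x\in\mathbb B_X(R_x)$. We write $s=\|x\|$, and $\xi$ denotes a unit functional with $\xi(x)=s$. Define
$$h_\kappa(x,u,t)=t\|A^*u\|-|\langle u,Bx\rangle|-\omega_\kappa(s,t),\qquad \mu_\kappa(x)=\min_{u\in S}\ \max_{0\le t\le r}h_\kappa(x,u,t).$$
The order of the two operations matters: the radius $t$ may depend on $u$.

**Theorem 3.2** (Solvability). *The following are equivalent.*

(a) *$\mu_1(x)\ge0$.*

(b) *For every $f\in\mathcal F$, the map $f(x,\cdot)$ has a zero of norm at most $r$.*

(c) *The same holds for every polynomial $f\in\mathcal F_2$ of degree at most two.*

*Proof.* Assume (a). By (3.2), Lemma 2.1 applies on the closed ball of radius $r$ with
$$\phi(u,y)=\langle u,Bx+Ay\rangle-\omega(s,\|y\|).$$
This gives (b), which implies (c).

Now fix $u\in S$, with its sign chosen so that $\langle u,Bx\rangle\le0$. Put $a=\|A^*u\|$ and $\ell=A^*u/a$, and choose a unit vector $w$ with $\langle u,w\rangle=1$. Let $K'=K_{xy}$ if $K_{xy}s\le a$, and $K'=a/s$ otherwise. The map
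$$f_u(x',y)=Bx'+Ay-\big(\tfrac12K_{xx}\xi(x')^2+K'\xi(x')\ell(y)+\tfrac12K_{yy}\ell(y)^2\big)w$$
belongs to $\mathcal F_2$. In the first case $\langle u,f_u(x,y)\rangle\le h_1(x,u,|\ell(y)|)$, and in the second it is at most $h_1(x,u,0)$. Hence
$$\langle u,f_u(x,y)\rangle\le\max_{0\le t\le\|y\|}h_1(x,u,t).\tag{3.4}$$
Evaluating (3.4) at a zero of $f_u(x,\cdot)$ shows that (c) implies (a). ∎

We turn to uniqueness and smoothness. By (3.2), all zeros of $f(x,\cdot)$ lie in
$$\mathcal N(x)=\{y\in Y:\|Bx+Ay\|\le\omega(s,\|y\|)\}.$$
Let $\mathcal C(x)$ be the connected component of $\mathcal N(x)$ containing $\eta(x)=-A^{-1}Bx$.

Let $\mathcal Q$ be the set of real $C^1$ functions $q$ on $\mathbb B_Y(R_y)$ with $q(0)=0$, $Dq(0)=0$ and $1$-Lipschitz derivative. This set is convex and symmetric. By the Arzelà–Ascoli theorem it is compact for locally uniform $C^1$ convergence. Hence
$$\Gamma(y,\zeta)=\max_{q\in\mathcal Q}\big(q(y)+Dq(y)(\zeta-y)\big)$$
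is continuous on $\mathbb B_Y(R_y)\times Y$. Lemma 3.6 computes it for Euclidean $Y$.

**Definition 3.3.** A point $y\in\mathbb B_Y(R_y)$ is *critical for $x$* if there is a line through $y$ all of whose points $\zeta$ satisfy
$$\|Bx+A\zeta\|\le\tfrac12K_{xx}s^2+K_{xy}s\|\zeta\|+K_{yy}\Gamma(y,\zeta).\tag{3.5}$$
We set
$$\mathcal D=\{x\in\mathbb B_X(R_x):\ \mu_1(x)>0\text{ and no point of }\mathcal C(x)\text{ is critical for }x\}.$$
A *regular implicit function* of $f$ on an open set $W\ni0$ is a continuous map $g:W\to\mathbb B_Y(r)$ such that $g(0)=0$ and, for all $x\in W$, $f(x,g(x))=0$ and $D_yf(x,g(x))$ is invertible.

The set $\mathcal D$ depends only on the data and on $r$.

**Theorem 3.4** (Main theorem).

(a) *The set $\mathcal D$ is an open neighborhood of $0$. For $f\in\mathcal F$ and $x\in\mathcal D$, the map $f(x,\cdot)$ has exactly one zero $g(x)$ in $\mathcal C(x)$. The map $g$ is a regular implicit function on $\mathcal D$. It is $C^\nu$ whenever $f$ is $C^\nu$, $\nu\ge1$, and $Dg=-(D_yf)^{-1}D_xf$.*

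(b) *If $\mu_{\kappa_Y}(x)>0$, then $x\in\mathcal D$.*

(c) *If $h_1(x,u,r)>0$ for all $u\in S$, then $\mathcal C(x)=\mathcal N(x)\cap\mathbb B_Y(r)$, so uniqueness in $\mathcal C(x)$ means uniqueness in the whole ball. If also $K_{xy}s+K_{yy}r<1/M$, then $x\in\mathcal D$.*

(d) *Assume one of the following:*

- (E1) *$Z$ carries the maximum norm;*
- (E2) *$Y$ and $Z$ are Euclidean, and the least singular value of $A$ is repeated.*

*Let $W\subset\mathbb B_X(R_x)$ be a connected open neighborhood of $0$. Then every $f\in\mathcal F$ has a regular implicit function on $W$ if and only if $W\subset\mathcal D$.*

Since $\|A^*u\|\ge1/M$ and $|\langle u,Bx\rangle|\le Ls$, the inequalities (3.3) imply both hypotheses of (c) on $\mathbb B_X(r_x)$. Theorem 3.1 is therefore a special case.

The proof needs three lemmas. The first replaces the ball of [1] by a star-shaped set.

**Lemma 3.5.** *Let $\kappa\ge1$ and $\mu_\kappa(x)>0$. There is a continuous positive function $\Lambda$ on the unit sphere of $Z$ such that, for all $x'$ near $x$, the open set*
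$$O(x')=\{\eta(x')+\lambda A^{-1}w:\ \|w\|=1,\ 0\le\lambda<\Lambda(w)\}$$
*has closure in $\mathbb B_Y(r)$ and satisfies*
$$\|Bx'+A\zeta\|>\omega_\kappa(\|x'\|,\|\zeta\|)\qquad(\zeta\in\partial O(x')).\tag{3.6}$$
*Moreover $\mathcal C(x')=\mathcal N(x')\cap O(x')$, and this set is compact.*

*Proof.* Write $\delta=\mu_\kappa(x)$, $\eta=\eta(x)$ and $y_w(\lambda)=\eta+\lambda A^{-1}w$. For every $u\in S$ we have $|\langle A^*u,\eta\rangle|=|\langle u,Bx\rangle|<r\|A^*u\|$. Hence $\|\eta\|<r$.

Fix a unit vector $w$, and consider
$$\{Bx+Ay-\lambda w:\ \|y\|\le r,\ \lambda\ge\omega_\kappa(s,\|y\|)\}.$$
This set is convex. It is closed, being the sum of a compact set and a ray. Its support function at $u\in S$ is at least $\max_{0\le t\le r}h_\kappa(x,u,t)\ge\delta$. It therefore contains $\delta w$. In other words, some $y$ with $\|y\|\le r$ equals $y_w(\lambda+\delta)$, where $\lambda\ge\omega_\kappa(s,\|y\|)$.

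Moving this point slightly toward $\eta$ shows that
$$I(w)=\{\lambda>0:\ \|y_w(\lambda)\|<r,\ \lambda>\omega_\kappa(s,\|y_w(\lambda)\|)\}$$
is nonempty. It is an interval by convexity, and the condition $\lambda\in I(w)$ is open in $w$. A partition of unity gives a continuous selection $\Lambda(w)\in I(w)$. This proves the inclusion and (3.6) at $x$. Both persist near $x$ by compactness.

On each ray from $\eta(x')$, the function
$$\lambda\mapsto\lambda-\omega\big(\|x'\|,\|\eta(x')+\lambda A^{-1}w\|\big)$$
is concave, and it is positive at $\Lambda(w)$. Its nonpositive set in $[0,\Lambda(w)]$ is therefore an initial segment. So $\mathcal N(x')\cap O(x')$ is star-shaped about $\eta(x')$. By (3.6) it is compact and relatively open in $\mathcal N(x')$. Hence it equals $\mathcal C(x')$. ∎

**Lemma 3.6.**

(a) *If $Y$ is Euclidean and $d=\|2\zeta-y\|$, then*
$$\Gamma(y,\zeta)=\tfrac12\|y\|d+\tfrac14(\|y\|-d)_+^2 .$$

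(b) *For any norm, let $y$ lie on the segment joining $\zeta_1,\zeta_2\in\mathbb B_Y(R_y)$. Then $\Gamma(y,\zeta_j)\le\frac12\kappa_Y\|\zeta_j\|^2$ for at least one $j$.*

*Proof.* (a) Let $q\in\mathcal Q$, $p=\nabla q(y)$ and $z=(y+p)/2$. Then $\|p\|\le\|y\|$, so $z\in\mathbb B_Y(R_y)$. Taylor's inequality at $y$ and at $0$ gives
$$q(y)+\langle p,z-y\rangle-\tfrac12\|z-y\|^2\le q(z)\le\tfrac12\|z\|^2.$$
Rearranging,
$$q(y)+\langle p,\zeta-y\rangle\le\tfrac14(\|y\|^2-\|p\|^2)+\tfrac12\langle p,2\zeta-y\rangle.\tag{3.7}$$

Conversely, given $\|p\|\le\|y\|$, let $\Pi$ be the projection onto the segment $[0,z]$, and put $q(v)=\frac12\|v\|^2-\|v-\Pi v\|^2$. Its gradient is the reflection $2\Pi-I$, which is nonexpansive, so $q\in\mathcal Q$. Since $\langle y-z,z\rangle\ge0$, we have $\Pi y=z$. Hence $\nabla q(y)=p$, and equality holds in (3.7). Maximizing over $\|p\|\le\|y\|$ proves (a).

(b) Suppose first that $Y$ is Euclidean. One endpoint $\zeta$ satisfies $\langle\zeta-y,y\rangle\ge0$. For this endpoint, $\|y\|^2\le d^2\le4\|\zeta\|^2-3\|y\|^2$. Therefore
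$$\Gamma(y,\zeta)=\tfrac12\|y\|d\le\frac{3\|y\|^2+d^2}{4\sqrt3}\le\frac{\|\zeta\|^2}{\sqrt3}.$$

For a general norm, write $y=\alpha\zeta_1+\beta\zeta_2$ as a convex combination, and put $a=\|\zeta_1\|$, $b=\|\zeta_2\|$. For $q\in\mathcal Q$ let $T(v)=q(v)+Dq(v)(\zeta_1-v)$. Along a segment $v(t)$, the function $T(v(t))$ is Lipschitz, and almost everywhere
$$\Big|\frac{d}{dt}T(v(t))\Big|=\Big|\Big(\frac d{dt}Dq(v(t))\Big)(\zeta_1-v(t))\Big|\le\|v'(t)\|\,\|\zeta_1-v(t)\|.$$
Integrating from $0$ to $\alpha\zeta_1$, and then from $\alpha\zeta_1$ to $y$, gives
$$2\Gamma(y,\zeta_1)\le2\int_0^\alpha a^2(1-t)\,dt+2\int_0^\beta b(\beta a+tb)\,dt=a^2+\beta^2(2ab+b^2-a^2).$$
By symmetry, $2\Gamma(y,\zeta_2)\le b^2+\alpha^2(2ab+a^2-b^2)$. If (b) failed at both endpoints, then
$$\beta^2(2ab+b^2-a^2)>a^2/2,\qquad\alpha^2(2ab+a^2-b^2)>b^2/2.$$
Multiplying gives $\alpha^2\beta^2\big(4a^2b^2-(a^2-b^2)^2\big)>a^2b^2/4$. This contradicts $\alpha\beta\le1/4$. ∎

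Call a zero of $f(x,\cdot)$ *degenerate* if $D_yf$ is singular there.

**Lemma 3.7.**

(a) *For $f\in\mathcal F$, every degenerate zero of $f(x,\cdot)$ is critical for $x$. Every point $y$ that is critical for $x$ satisfies $K_{xy}s+K_{yy}\|y\|\ge1/M$.*

(b) *Assume (E1) or (E2), and $\mu_1(x)>0$. If $\mathcal C(x)$ contains a point critical for $x$, then $f(x,\cdot)$ has a degenerate zero in $\mathcal C(x)$ for some $f\in\mathcal F$.*

*Proof.* (a) Let $f(x,y)=0$ and $D_yf(x,y)k=0$ with $k\ne0$. For each $u\in S$ there is $q\in\mathcal Q$ with
$$\langle u,f(x,v)\rangle=\langle u,f(x,0)+D_yf(x,0)v\rangle+K_{yy}q(v).$$
The affine approximation of the left side at $y$ vanishes on the line $y+\mathbb Rk$. For $\zeta$ on this line we obtain
$$\|f(x,0)+D_yf(x,0)\zeta\|\le K_{yy}\Gamma(y,\zeta).$$
Together with (3.1), this gives (3.5).

For the second assertion, take $\zeta=y+\tau k$ in (3.5) and use $\Gamma(y,\zeta)\le\frac12\|y\|^2+\|y\|\|\zeta-y\|$. Dividing by $\tau\to\infty$ yields $\|Ak\|\le(K_{xy}s+K_{yy}\|y\|)\|k\|$.

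(b) *Case (E1).* Let (3.5) hold on $y+\mathbb Rk$, where $y\in\mathcal C(x)$ and $k\ne0$. Let $T\subset\mathbb R^2$ consist of the pairs
$$\big(cs^2+s\ell(y)+K_{yy}q(y),\ \ s\ell(k)+K_{yy}Dq(y)k\big)$$
with $|c|\le K_{xx}/2$, $\ell\in Y^*$, $\|\ell\|\le K_{xy}$ and $q\in\mathcal Q$. The set $T$ is compact, convex and symmetric. Its support function at $(1,\tau)$ is the right side of (3.5) at $\zeta=y+\tau k$.

The multiples of the vectors $(1,\tau)$ are dense in $\mathbb R^2$. Hence (3.5) implies that $\big((Bx+Ay)_i,(Ak)_i\big)\in T$ for each $i$. Choose corresponding $c_i,\ell_i,q_i$, and set
$$f_i(x',v)=(Bx'+Av)_i-c_i\xi(x')^2-\xi(x')\ell_i(v)-K_{yy}q_i(v).$$
In the maximum norm, (3.1) can be checked one component at a time, so $f\in\mathcal F$. By construction $f(x,y)=0$ and $D_yf(x,y)k=0$.

*Case (E2).* Let $y\in\mathcal C(x)$ have maximal norm $t$. By (a), $\beta:=K_{xy}s+K_{yy}t\ge1/M$.

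If $t=0$, then $Bx=0$ and $K_{xy}s\ge1/M$. The least singular subspace of $A$ then lies in $\mathcal C(x)=\{0\}$, which is absurd. So $t>0$ and $\omega(s,t)>0$.

Consider the ellipsoid $E=\{v:\|Bx+Av\|\le\omega(s,t)\}$. Its points of norm at least $t$ lie in $\mathcal N(x)$, and $\mathcal C(x)$ is open in $\mathcal N(x)$. Thus $y$ is a local maximizer of the norm on $E$. Consequently $w=(Bx+Ay)/\omega(s,t)$ is a unit vector, and the multiplier rule shows that $A^*w$ is parallel to $y$.

By (E2) there is a unit vector $k\perp y$ with $\|Ak\|=1/M$. Then $w'=Ak/\beta$ is orthogonal to $w$, and $\|w'\|\le1$. The real-linear maps $P:Y\to\mathbb C$ and $J:\mathbb C\to Z$ given by
$$Pv=\langle v,y\rangle/t+i\langle v,k\rangle,\qquad J(a+ib)=aw+bw'$$
have norm at most one. Evaluating the polynomial $\omega$ at a complex argument, put
$$f(x',v)=Bx'+Av-J\,\omega(\xi(x'),Pv).$$
Then $f\in\mathcal F_2$, $f(x,y)=0$, and $D_yf(x,y)k=Ak-J(i\beta)=0$. ∎

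*Proof of Theorem 3.4.*

**Openness.** We have $\mu_1(0)>0$, the origin is isolated in $\mathcal N(0)$, and $\Gamma(0,\cdot)=0$. So $0\in\mathcal D$.

Let $x\in\mathcal D$. By continuity, $\mu_1>0$ near $x$. Suppose $x_j\to x$ and $y_j\in\mathcal C(x_j)$ is critical for $x_j$, with unit direction $k_j$. By Lemma 3.5, a subsequence of $(y_j,k_j)$ converges to some $(y,k)$ with $y\in\mathcal N(x)\cap\overline{O(x)}=\mathcal C(x)$. Passing to the limit in (3.5) shows that $y$ is critical for $x$, a contradiction.

**Existence and uniqueness.** Let $x\in\mathcal D$ and $f\in\mathcal F$, and put
$$H(\theta,y)=(1-\theta)(Bx+Ay)+\theta f(x,y).$$
Each $H(\theta,\cdot)$ is the restriction of a member of $\mathcal F$. By Lemma 3.5 it has no zero on $\partial O(x)$, and its zeros in $O(x)$ lie in $\mathcal C(x)$. They are nondegenerate by Lemma 3.7(a). There is exactly one at $\theta=0$, and hence exactly one at $\theta=1$ by Lemma 2.2.

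**Regularity.** The classical ImFT continues $g(x)$ to a $C^\nu$ family of zeros with the stated derivative. For $x'$ near $x$, this family stays in $\mathcal N(x')\cap O(x')=\mathcal C(x')$. It therefore coincides with $g$. This proves (a).

**The explicit conditions.** Let $\mu_{\kappa_Y}(x)>0$. Then $\mu_1(x)>0$. Apply Lemma 3.5 with $\kappa=\kappa_Y$. Any line through $y\in\mathcal C(x)$ meets $\partial O(x)$ on both sides of $y$. By Lemma 3.6(b), at one of two such points $\zeta$ the right side of (3.5) is at most $\omega_{\kappa_Y}(s,\|\zeta\|)$. By (3.6), inequality (3.5) fails there. This proves (b).

Under the first hypothesis of (c), $\mu_1(x)>0$ and $\|\eta(x)\|<r$. Given $\|\zeta\|=r$, choose $u\in S$ with $\langle A^*u,\zeta\rangle=r\|A^*u\|$. This shows that $\|Bx+A\zeta\|>\omega(s,r)$. The last paragraph of the proof of Lemma 3.5 now applies with $\mathbb B_Y(r)$ in place of $O(x)$. The second assertion of (c) follows from Lemma 3.7(a).

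**Maximality.** One direction of (d) follows from (a). For the other, suppose that every $f\in\mathcal F$ has a regular implicit function $g_f$ on $W$.

*Claim 1: $\mu_1>0$ on $W$.* Let $u$ attain the minimum defining $\mu_1(x)$, with $\langle u,Bx\rangle\le0$. The map $f_u(x,\cdot)$ has a nondegenerate zero in $\mathbb B_Y(r)$, so its image of this ball is a neighborhood of $0$. By (3.4), $\mu_1(x)>0$.

*Claim 2: $g_f(x)\in\mathcal C(x)$ on $W$.* The point $g_f(x)\in\mathcal N(x)$ lies either in $O(x)$ or outside its closure. By Lemma 3.5, each alternative persists for nearby parameters. The first holds at $0$, and $W$ is connected.

*Claim 3: if $x\in W$, $f\in\mathcal F$, $y\in\mathcal C(x)$ and $f(x,y)=0$, then $y=g_f(x)$.* Choose $v\in Z$ with $\|v\|\le1$ and $Bx+Ay=\omega(s,\|y\|)v$. Choose a unit functional $\ell$ with $\ell(y)=\|y\|$. The map
$$f_0(x',y')=Bx'+Ay'-\omega(\xi(x'),\ell(y'))v$$
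belongs to $\mathcal F_2$ and vanishes at $(x,y)$.

We first check that $f_0(x,\cdot)$ has no other zero in $O(x)$. This is clear if $v=0$. Otherwise put $w=v/\|v\|$. The zeros in $O(x)$ are the points $y_w(\lambda)=\eta(x)+\lambda A^{-1}w$ with
$$-\Lambda(-w)<\lambda<\Lambda(w),\qquad \lambda-\|v\|\,\omega\big(s,\ell(y_w(\lambda))\big)=0.$$
The left side of this equation is a polynomial of degree at most two. By (3.6) it has opposite signs at the two endpoints, so it has exactly one root between them. Claim 2 now gives $g_{f_0}(x)=y$.

Put $f_\theta=(1-\theta)f_0+\theta f$, and choose a path $\pi:[0,1]\to W$ from $0$ to $x$. Apply the classical ImFT in $C([0,1],Y)$ to the equation $f_\theta(\pi(\cdot),\gamma(\cdot))=0$ at $(\theta_0,g_{f_{\theta_0}}\circ\pi)$. It yields solutions $\gamma_\theta$ that depend continuously on $\theta$ near $\theta_0$.

Since $0$ is isolated in $\mathcal N(0)$, we have $\gamma_\theta(0)=0$. The set where $\gamma_\theta$ agrees with $g_{f_\theta}\circ\pi$ is closed, and it is open by local uniqueness. The two paths therefore coincide. It follows that $\theta\mapsto g_{f_\theta}(x)$ is continuous.

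The set $\{\theta:g_{f_\theta}(x)=y\}$ is thus closed, and it contains $0$. It is also open by local uniqueness, because $f_\theta(x,y)=0$ for all $\theta$. So it contains $1$, which proves Claim 3.

By Claim 3, no member of $\mathcal F$ has a degenerate zero in $\mathcal C(x)$ for $x\in W$. Claim 1 and Lemma 3.7(b) give $W\subset\mathcal D$. ∎

When $r$ is large enough, the variable $t$ can be eliminated.

**Lemma 3.8.** *Let $K_{yy}>0$ and $\kappa\ge1$. If $\mu_\kappa(x)>0$, then*
$$\kappa K_{yy}\big(2|\langle u,Bx\rangle|+K_{xx}s^2\big)<\big(\|A^*u\|-K_{xy}s\big)_+^2\quad\text{for all }u\in S.\tag{3.8}$$
*The converse holds provided that*
$$r\ge\|A\|/K_{yy}\qquad\text{or}\qquad r(1-MK_{xy}s)\ge2\|\eta(x)\|+MK_{xx}s^2.\tag{3.9}$$
*The same statements relate $\mu_\kappa(x)\ge0$ to the non-strict form of (3.8).*

*Proof.* Put $a=\|A^*u\|$. The maximum of $h_\kappa(x,u,\cdot)$ on $[0,\infty)$ is attained at $t_*=(a-K_{xy}s)_+/(\kappa K_{yy})$. Inequality (3.8) says that this maximum is positive. It suffices to show that $t_*>r$ and (3.9) imply $h_\kappa(x,u,r)>0$. In that case the second alternative in (3.9) holds, and $aM\ge1$ gives
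$$h_\kappa(x,u,r)>\tfrac r2(a-K_{xy}s)-a\|\eta(x)\|-\tfrac12K_{xx}s^2\ge0.\qquad∎$$

For $K_{yy}>0$, define
$$\rho_\kappa(a,b)=\frac{a^2}{aK_{xy}+\kappa bK_{yy}+\sqrt{\kappa K_{yy}\,(a^2K_{xx}+2abK_{xy}+\kappa b^2K_{yy})}},\qquad \varrho_\kappa=\min_{u\in S}\rho_\kappa(\|A^*u\|,\|B^*u\|).$$
A zero denominator gives the value $\infty$. For comparison, the supremum of the radii $r_x$ allowed by (3.3) is $\rho_1(1/M,L)$; see [5, (3.7)].

**Corollary 3.9.** *Suppose that $K_{yy}>0$, that $\varrho_1\le R_x$, and that (3.9) holds on $\mathbb B_X(\varrho_{\kappa_Y})$. Let $r_x^*$ be the supremum of the radii $r_x\le R_x$ such that every $f\in\mathcal F$ has a regular implicit function on $\mathbb B_X(r_x)$. Then, for arbitrary norms,*
$$\varrho_1/\kappa_Y\le\varrho_{\kappa_Y}\le r_x^*\le\varrho_1 .$$

*Proof.* The maximum of $|\langle u,Bx\rangle|$ over $\|x\|=s$ is $s\|B^*u\|$. Solving a quadratic equation shows that $\varrho_\kappa$ is the least $s$ at which (3.8) fails for some $x$ of norm $s$.

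Lemma 3.8 and Theorem 3.4(a),(b) give $\varrho_{\kappa_Y}\le r_x^*$. Claim 1 above used neither (E1) nor (E2), and with Lemma 3.8 it gives $r_x^*\le\varrho_1$. Finally, (3.8) at $\kappa x$ with factor $1$ implies (3.8) at $x$ with factor $\kappa$. Hence $\varrho_\kappa\ge\varrho_1/\kappa$. ∎

For the IFT, fix $K>0$ and put
$$\mathcal K=\{z:2MK\|A^{-1}z\|\le1\},\qquad \mathcal W=\{z:2K|\langle u,z\rangle|\le\|A^*u\|^2\text{ for all }u\in S\}.$$
The first set is the one that Kantorovich's condition certifies from $A$ and $K$.

**Corollary 3.10.** *We have $\mathcal K\subset\mathcal W\subset4\mathcal K$. Let $R>4/(MK)$, and consider the $C^1$ maps $F:\mathbb B_Y(R)\to Z$ with $F(0)=0$, $DF(0)=A$ and $K$-Lipschitz derivative. The intersection of their ranges is exactly $\mathcal W$. Each of them maps an open neighborhood of $0$ diffeomorphically onto $\kappa_Y^{-1}\operatorname{int}\mathcal W$.*

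*Proof.* For $z\in\mathcal K$ and $u\in S$ we have $2K|\langle u,z\rangle|\le\|A^*u\|/M\le\|A^*u\|^2$. So $\mathcal K\subset\mathcal W$.

For the second inclusion we use a case of Ball's plank theorem [14]: for any $v_1,v_2\in Y$ there is $\ell\in Y^*$ with $\|\ell\|\le1$ and $|\ell(v_j)|\ge\|v_j\|/2$ for $j=1,2$. Given $z\in\mathcal W$, take $v_1=A^{-1}z$ and $v_2=A^{-1}w$, where $\|w\|=1$ and $\|v_2\|=M$. Then $u=(A^*)^{-1}\ell$ satisfies $\|u\|\ge M/2$. Testing $z$ against $u/\|u\|$ gives
$$\tfrac12MK\|A^{-1}z\|\le2K|\langle u,z\rangle|\,\|u\|\le\|\ell\|^2\le1.$$
Hence $z\in4\mathcal K$.

Now take $f(z,y)=F(y)-z$, $B=-I$, $K_{xx}=K_{xy}=0$ and $K_{yy}=K$, with $R_y=R$, $r=4/(MK)$ and $R_x$ large. Condition (3.9) holds on $\mathcal W$. By Lemma 3.8 and Theorem 3.2, every range contains $\mathcal W$. If $z\notin\mathcal W$, then (3.4), for a functional $u$ violating the defining inequality, supplies a quadratic $F$ that omits $z$.

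Finally, Theorem 3.4(a),(b) give a $C^1$ right inverse of $F$ on $\kappa_Y^{-1}\operatorname{int}\mathcal W$. Its derivative is invertible, so its image is open. ∎

**Example 3.11** (The factor $2/\sqrt3$ is optimal). Let $X=\mathbb R$, and let $Y=Z=\mathbb R^3$ be Euclidean. For $c\ge\sqrt2$ take
$$A=\operatorname{diag}(c,1,1),\quad Bx=-(cx,0,0),\quad K_{xx}=K_{xy}=0,\quad K_{yy}=1,\quad r=R_x=2.$$
Condition (3.8) reads $2\kappa c|x||u_1|<1+(c^2-1)u_1^2$ for $|u_1|\le1$. Hence $\varrho_\kappa=\kappa^{-1}\sqrt{1-c^{-2}}$. Theorem 3.1 gives only $1/(2c)$, and Kantorovich's condition gives $1/2$.

With $\alpha=(\sqrt3y_1+y_2)/2$, consider
$$f(x,y)=\big(c(y_1-x),\ y_2-\tfrac12(\alpha^2-y_3^2),\ y_3-\alpha y_3\big).$$
Its nonlinear part is $-\frac12(\alpha+iy_3)^2$, so $f\in\mathcal F_2$. It vanishes along the curve
$$x=y_1=(2\alpha-\alpha^2/2)/\sqrt3,\qquad y_2=\alpha^2/2,\qquad y_3=0\qquad(0\le\alpha\le1).$$
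By local uniqueness, a regular implicit function must follow this curve. At $\alpha=1$ we have $x=\sqrt3/2$ and $\partial f/\partial y_3=0$. So $r_x^*\le\sqrt3/2$. Letting $c\to\infty$ shows that the Euclidean constant in Theorem 3.4(b) and Corollary 3.9 cannot be decreased.

**Example 3.12** (Beyond invertibility on a ball). Let $Y=Z=\mathbb R^2$ carry the maximum norm. Keep $X$, the second-order bounds and the radii of Example 3.11, and take
$$A=\begin{pmatrix}2&1/2\\2&-1/2\end{pmatrix},\qquad Bx=-(2x,2x).$$
For $u\in S$ put $p=|u_1+u_2|$ and $q=|u_1-u_2|$, so that $\max\{p,q\}=1$. Then $\|A^*u\|=2p+q/2$, $\|B^*u\|=2p$ and $M=L=2$. Therefore
$$\varrho_\kappa=\min\frac{(2p+q/2)^2}{4\kappa p}=\frac1\kappa .$$

| Test | Radius in $x$ |
|---|---|
| Theorem 3.1, with the best $r$ | $1/16$ |
| Kantorovich's condition | $1/4$ |
| Theorem 3.4(b), regular implicit function | $2/3$ |
| Theorem 3.2, solvability (exact) | $1$ |

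In particular, the factor $4$ in Corollary 3.10 is attained.

For $f=Bx+Ay-\frac12y_1^2(1,1)$, the zeros satisfy $y_1-y_1^2/4=x$. When $x>7/16$ they all have norm greater than $1/2$. Thus no theorem that keeps the second inequality of (3.3) can go past $7/16$.

**Remark 3.13.**

(a) The extremal maps for Theorem 3.2 and for case (E2) are quadratic, so those statements are also exact for $\mathcal F_2$. In case (E1) the extremal maps have Lipschitz derivatives but need not be $C^2$. Maximality is asserted there for $\mathcal F$.

(b) Minimizing over $S$ generally costs more than checking (3.3). There is a cheap version when $Y$ carries the maximum norm. Suppose each row $u_i$ of $A^{-1}$ satisfies
$$\omega_{\kappa_Y}(s,r)\|u_i\|+|\langle u_i,Bx\rangle|<r.$$
Every $u$ equals $\sum_i\lambda_iu_i$ with $\sum_i|\lambda_i|=\|A^*u\|$, so $h_{\kappa_Y}(x,u,r)>0$ on $S$. By Theorem 3.4, these $m$ inequalities give a unique, nondegenerate zero in $\mathbb B_Y(r)$.

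## 4 Applications

### 4.1 Robustness of nonlinear equations

Lemma 2.1 also handles state constraints and a separate curvature bound for each equation. Let $C\subset\mathbb R^d$ be compact and convex, and let $y_0\in C$. Fix an affine map $T:\mathbb R^d\to\mathbb R^m$ and positive semidefinite matrices $N_i,P_i$ for $1\le i\le m$.

Let $\mathcal G$ consist of the $C^2$ maps $F$ near $C$ whose affine approximation at $y_0$ is $T$, and which satisfy $-N_i\preceq D^2F_i\preceq P_i$ on $C$. Put
$$\underline F_i(y)=T_i(y)-\tfrac12(y-y_0)^\top N_i(y-y_0),\qquad \overline F_i(y)=T_i(y)+\tfrac12(y-y_0)^\top P_i(y-y_0).$$

**Proposition 4.1.** *A point $z$ lies in $F(C)$ for every $F\in\mathcal G$ if and only if, for every $I\subset\{1,\dots,m\}$, the following convex system is feasible:*
$$y\in C,\qquad \underline F_i(y)\ge z_i\ \ (i\in I),\qquad\overline F_i(y)\le z_i\ \ (i\notin I).$$

*Proof.* The map with components $\underline F_i$ for $i\in I$ and $\overline F_i$ for $i\notin I$ belongs to $\mathcal G$. This proves necessity.

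For sufficiency, Taylor's formula gives $\underline F_i\le F_i\le\overline F_i$ on $C$. Apply Lemma 2.1 to $F-z$ with
$$\phi(u,y)=\sum_{u_i\ge0}u_i\big(\underline F_i(y)-z_i\big)+\sum_{u_i<0}u_i\big(\overline F_i(y)-z_i\big).\qquad∎$$

### 4.2 A quadratic benchmark

Consider the system of Dvijotham et al. [16],
$$F(y)=(y_1^2+y_1-3y_2,\ \ y_2^2+2y_1-y_2),\qquad C=[\tfrac12,3]^2 .$$
Its robustness margin is the largest $\rho$ such that $F(C)$ contains every $z$ with $\|z-(-2,4)\|_\infty\le\rho$. In [1] it is bounded below by $1.5781$, and the bound $1.7069$ is quoted there from [16]. We show that it equals
$$\rho^*=\frac{18\sqrt3-23}{4}=2.0442\ldots$$

Take $y_0=(1.36,1.74)$, $N_i=0$ and $P_i=D^2F_i$. Then $\overline F_i=F_i$ and $\underline F_i=F_i-(y_i-y_{0,i})^2$. Since $\rho^*<2.05$, the following points solve the four systems of Proposition 4.1 for every $z$ in the square of radius $\rho^*$.

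| $I$ | $y$ | First component | Second component |
|---|---|---|---|
| $\{1,2\}$ | $(2.5,\,2)$ | $\underline F_1>1.45$ | $\underline F_2>6.93$ |
| $\{1\}$ | $(1,\,0.5)$ | $\underline F_1>0.37$ | $F_2=1.75$ |
| $\{2\}$ | $(1,\,3)$ | $F_1=-7$ | $\underline F_2>6.41$ |
| $\emptyset$ | $(\frac12,\,\frac32\sqrt3-1)$ | $F_1=-2-\rho^*$ | $F_2=4-\rho^*$ |

Conversely, suppose $F(y)=(-2-\rho,4-\rho)$ with $y\in C$. From $y_1\ge\frac12$ we obtain
$$\rho\le\min\{3y_2-\tfrac{11}4,\ 3+y_2-y_2^2\}.$$
For $y_2\ge\frac12$ the first expression increases and the second decreases. Both equal $\rho^*$ at $y_2=\frac32\sqrt3-1$. Hence $\rho\le\rho^*$.

## 5 Conclusion

For a given Jacobian and given second-order bounds in finite dimensions, guaranteed solvability is decided by the sign of $\mu_1$. The guaranteed connected domain of a regular implicit function is determined exactly for the class (3.1) under (E1) or (E2). For all norms, its radius is determined within the factor $\kappa_Y$ under the size conditions of Corollary 3.9.

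We have not identified the exact domain outside (E1) and (E2), and we do not know whether the factor $3/2$ for general norms is optimal. All the optimality statements about domains concern the whole class of maps with the given data, so further information about an individual map can enlarge its domain.

## References

[1] A. Jindal, D. Chatterjee, R. Banavar, Estimates on the size of the domain of the Implicit Function Theorem: a mapping degree based approach, arXiv:2205.12661.

[2] J. M. Holtzman, Explicit ε and δ for the implicit function theorem, *SIAM Rev.* 12 (1970), 284–286.

[3] M. Papi, On the domain of the implicit function and applications, *J. Inequal. Appl.* 2005, 221–234.

[4] A. V. Arutyunov, S. E. Zhukovskiy, Global and semilocal theorems on implicit and inverse functions in Banach spaces, *Sb. Math.* 213 (2022), 1–41.

[5] P. Gupta, R. Banavar, A. Bizyaeva, Explicit second-order bounds on the domain of validity for Lyapunov–Schmidt reduction, arXiv:2609.24717.

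[6] L. V. Kantorovich, G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon, 1982, Chapter XVIII.

[7] G. Alefeld, A. Frommer, G. Heindl, J. Mayer, On the existence theorems of Kantorovich, Miranda and Borsuk, *Electron. Trans. Numer. Anal.* 17 (2004), 102–111.

[8] K. Dvijotham, H. Nguyen, K. Turitsyn, Solvability regions of affinely parameterized quadratic equations, arXiv:1703.08881.

[9] B. Ponleitner, H. Schichl, Exclusion regions for parameter-dependent systems of equations, arXiv:1811.09269.

[10] D. Lee, H. D. Nguyen, K. Dvijotham, K. Turitsyn, Convex restriction of power flow feasibility sets, arXiv:1803.00818.

[11] F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* 177 (1968), 283–301.

[12] J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.* 8 (1973), 135–152.

[13] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.* 19 (2009), 1101–1118.

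[14] K. Ball, The plank problem for symmetric bodies, *Invent. Math.* 104 (1991), 535–543.

[15] J. Rohn, Solvability of systems of linear interval equations, *SIAM J. Matrix Anal. Appl.* 25 (2003), 237–245.

[16] K. Dvijotham, B. Krishnamoorthy, Y. Luo, B. Rapone, Robust feasibility of systems of quadratic equations using topological degree theory, arXiv:1907.12206.
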